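# Set-valued Data Analysis with Local Privacy: A Tight Square-Root Law for Independent Items under Full Interaction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user of an online service holds a set of items, such as Apps with their usage records, and the provider has a statistical question about each item. Under local differential privacy (LDP), all these questions share one privacy budget. For item frequencies, encoding the set jointly is known to need far fewer users than treating the items separately. We determine how large this saving can be for arbitrary finite tasks.

Suppose that $d$ items are independent, that each is absent with probability at least $1/2$, and that $\epsilon\le1$. Let $N_i$ be the number of users that task $i$ needs on its own, with budget $3\epsilon$ and a fixed additive slack in risk. We prove that every $\epsilon$-LDP protocol for all $d$ tasks needs

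$$\Omega\Big(\max_i N_i+\frac1\epsilon\sum_{i=1}^d\sqrt{N_i}\Big)$$

users. The bound holds in the fully interactive model, and also for each fixed number of rounds. It has no logarithmic loss, and a one-bit non-interactive mechanism attains it for item detection.

The main tool is a compression theorem. A protocol for one such item that extracts $I$ nats from any number of users can be simulated, with constant error and budget $3\epsilon$, by $O(I^2/\epsilon^2)$ users. We also show that the lower bound fails exponentially if $N_i$ is measured by sequentially interactive protocols.

## 1. INTRODUCTION

Services commonly collect records in which a user holds a few items from a large catalogue, often with a value attached to each item. The questions asked about an item vary widely. A provider may want its popularity, a quantile of its values, a hypothesis test or a fitted model.

Local differential privacy lets the provider ask these questions without seeing any record. The simplest design gives each question its own group of users, so the costs add up. The wheel mechanism of Wang et al. [17] does much better for item frequencies. If every user holds $m$ of $d$ items, it estimates all $d$ frequencies with only $O(m)$ times the users needed for one frequency.

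This raises a question about multi-item data in general. *If we know what each task costs alone, how cheaply can the tasks possibly be solved together?*

### 1.1 Existing Approaches

Wang et al. [17] show that the optimal squared error for item frequencies is $\Theta(md/(n\epsilon^2))$ for large $n$. Their lower bound splits a set into independent parts and applies the private Assouad method [4]. It covers *sequential* protocols, in which each user speaks once. Other work treats multidimensional means [16] and sparse vectors [18].

In *fully interactive* protocols, users may be queried repeatedly. Such protocols can be polynomially [10], and even exponentially [11], more efficient than sequential ones. Duchi and Rogers [5] prove lower bounds against them for particular estimation problems. Table 1 compares the scope of these bounds.

Table 1: Scope of lower bounds for many items.

| approach | tasks | protocols |
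|---|---|---|
| private Assouad [4, 17] | particular estimation problems | sequential |
| information bounds [5] | particular estimation problems | fully interactive |
| this work | all finite tasks on independent items, each absent with probability $\ge1/2$ | fully interactive, or any fixed number of rounds |

In communication complexity, our question is called the direct-sum problem. The standard approach first shows that information is superadditive over independent instances [1, 9]. It then compresses a protocol that carries little information [2, 3]. McGregor et al. [13] connected such compression to two-party differential privacy. The compression step is the obstacle, since communication can be exponentially larger than information [8]. We use the standard first step, and then compress the number of *users* while keeping every message.

### 1.2 Our Contributions

The results above leave two gaps.

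I. **Task dependence**: a lower bound for one estimation problem does not limit the savings for other tasks.

II. **Length dependence**: known polynomial compression results lose factors that grow with the length of the protocol. Under full interaction, the number of users does not bound this length.

For $\epsilon\le1$ and independent items that are each absent with probability at least $1/2$, our contributions are as follows.

- We prove the lower bound stated in the abstract (Theorem 1). If all tasks have individual cost $N$, then $O(N)$ users can serve at most $O(\epsilon\sqrt N)$ of them.
- We compress a single-item protocol with information $I$ to $O(I^2/\epsilon^2)$ users, with budget $3\epsilon$ and constant error, whatever its length (Theorem 2).
- We attain the lower bound for item detection with arbitrary target frequencies up to $1/2$ (Theorem 3). Up to the stated slack in budget and risk, the saving found in [17] is therefore the largest that any task can have.
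- We give a task that needs $\Omega(2^k/\epsilon^2)$ sequential users alone, but only $O(k\log k/\epsilon^2)$ per item when there are sufficiently many items (Theorem 4).

Section 2 defines the model. Section 3 derives the lower bound from the compression theorem, which is proved in Section 4. Section 5 gives the matching mechanism, Section 6 treats sequential protocols, and Section 7 concludes.

## 2. PRELIMINARIES

Throughout, $0<\epsilon\le1$, and $C,c$ are positive universal constants that may change between lines. We write $Pf=\sum_xP(x)f(x)$ and $Pf^2=P(f^2)$.

### 2.1 Set-valued Data and Tasks

A record is a vector $\mathbf x=(x_1,\dots,x_d)$. The entry $x_i$ is the value of item $i$, or $\bot$ if the user does not hold that item. Ordinary sets have $x_i\in\{\bot,1\}$.

**Definition 1 (Task).** *A task $T$ consists of a finite family $\{P_\theta\}_{\theta\in\Theta}$ of distributions on a finite value set, a finite set of answers, and a loss in $[0,1]$ for each parameter and answer. Its overlap is*

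$$\beta(T)=\sum_x\min_\theta P_\theta(x).$$

If the item is absent with probability at least $1/2$ under every $\theta$, then $\beta(T)\ge1/2$. This is the counterpart of the condition $m\le d/2$ in [17]. We state our theorems for general overlap.

Given tasks $T_1,\dots,T_d$, the users' records are drawn independently from $P_{\theta_1}\times\dots\times P_{\theta_d}$. Set sizes are thus random. A protocol solves the tasks with *risk* $\delta$ if the expected loss of each answer is at most $\delta$ for every $(\theta_1,\dots,\theta_d)$.

### 2.2 Local Differential Privacy ($\epsilon$-LDP)

A protocol uses public randomness to choose a finite rooted tree. At an internal node $v$, a user $j(v)$ with data $x$ sends a message $z\sim W_v(\cdot|x)$, and the protocol moves to the child $vz$. The leaves carry the answers. The *transcript* consists of the tree and the leaf reached.

Let $L_j(v,x)$ be the product of the probabilities of user $j$'s messages on the path to $v$, when her data is $x$. The probability of reaching $v$ is $\prod_jL_j(v,x^j)$. Hence independent users remain independent given the transcript. Users with private memory are covered by averaging over that memory, conditionally on their data and the messages so far.

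**Definition 2 ($\epsilon$-LDP).** *A protocol is $\epsilon$-LDP if $L_j(v,x)\le e^\epsilon L_j(v,x')$ for all trees and all $j,v,x,x'$.*

This is the usual requirement that the whole transcript be differentially private [10]. We delete edges of probability zero, so all likelihoods are positive.

In an *$r$-round* protocol, the speaking order in a round is determined by the earlier rounds. A user's channel depends only on the earlier rounds and on her own messages. The case $r=1$ is non-interactive, and $r=\infty$ denotes unrestricted, fully interactive protocols. A protocol is *sequential* if no user speaks twice.

### 2.3 User Cost and Information Cost

Let $N^r_\epsilon(T,\delta)$ be the least number of users of an $r$-round $\epsilon$-LDP protocol that solves $T$ with risk $\delta$.

For a single-item protocol $\Pi$ whose users hold independent $X^1,\dots,X^n\sim P$, the *information cost* is

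$$I(\Pi,P)=I(X^1,\dots,X^n;\text{leaf}\mid\text{public randomness}).$$

## 3. TIGHT LOWER BOUNDS

### 3.1 The square-root law

**Theorem 1.** *Let $r\in\{1,2,\dots,\infty\}$ and $\eta\in(0,1]$. Suppose an $r$-round $\epsilon$-LDP protocol with $n$ users solves $T_1,\dots,T_d$ on independent items with risk $\delta$. Put $N_i=N^r_{3\epsilon}(T_i,\delta+\eta)$. Then*

$$n\ \ge\ \max\Big\{\max_iN_i,\ \ \frac{c\,\eta^2}{\epsilon}\sum_{i=1}^d\beta(T_i)\sqrt{N_i}\Big\}.$$

The constant does not depend on the tasks or on the length of the protocol. The proof rests on the following theorem.

**Theorem 2 (User Compression).** *Let $\Pi$ be an $r$-round $\epsilon$-LDP single-item protocol with any number of users. Fix a distribution $P_0$ and an integer $B\ge0$. There is an $r$-round $3\epsilon$-LDP protocol $\Pi'$ with $B$ users that has the following property. For every $\beta>0$ and every data distribution $P\ge\beta P_0$, the transcript simulated by $\Pi'$ and the transcript of $\Pi$ are within total variation distance*

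$$C\left(\frac{I(\Pi,P)}{\beta\,\epsilon\sqrt{B+1}}\right)^{1/2}.$$

### 3.2 Dividing information among items

The next lemma is the standard embedding argument [1, 5, 9].

**Lemma 1.** *Under the hypotheses of Theorem 1, fix a prior $\pi_i$ on the parameters of each $T_i$. There are $r$-round $\epsilon$-LDP protocols $\Pi_i$ with $n$ users that solve $T_i$ with risk $\delta$ and satisfy*

$$\sum_i\mathbb E_{\theta\sim\pi_i}I(\Pi_i,P_\theta)\le2n\epsilon^2.$$

*Proof.* The protocol $\Pi_i$ publicly draws $\theta_k\sim\pi_k$ for all $k\ne i$. Each user puts her value in position $i$ and privately draws the other entries from the $P_{\theta_k}$. The users then run the joint protocol, and $\Pi_i$ returns its $i$-th answer. This preserves privacy, rounds and risk.

Condition on all parameters and on the public randomness. View the data as a matrix with a row for each user and a column for each item. The columns are independent, and the rows are independent both before and after the leaf is observed. Therefore

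$$\sum_iI(\text{column }i;\text{leaf})\le I(\text{matrix};\text{leaf})=\sum_jI(\text{row }j;\text{leaf}).$$

The laws of the leaf given two values of row $j$ have likelihood ratio in $[e^{-\epsilon},e^\epsilon]$. Their KL divergence is thus at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ [6]. By convexity, this bounds each term on the right. Averaging over the parameters completes the proof. □

### 3.3 Proof of Theorem 1

The protocols of Lemma 1 show that $n\ge N_i$. For the second bound, consider an item with $N_i\ge1$ and $\beta_i=\beta(T_i)>0$. The other items contribute nothing and may be given any prior.

1. **Choose a hard prior.** Consider the $r$-round $3\epsilon$-LDP protocols with $N_i-1$ users. Their vectors of expected losses, indexed by $\theta$, form a convex set because protocols can be mixed publicly. This set contains no vector whose coordinates are all below $\delta+\eta$. A separating hyperplane gives a prior $\pi_i$ under which each such protocol has average loss at least $\delta+\eta$.

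2. **Compress.** Apply Lemma 1 with these priors, and let $I_i=\mathbb E_{\theta\sim\pi_i}I(\Pi_i,P_\theta)$. Apply Theorem 2 to $\Pi_i$ with $B=N_i-1$ and $P_0(x)=\min_\theta P_\theta(x)/\beta_i$. Losses lie in $[0,1]$, so Jensen's inequality gives
$$\delta+\eta\le\delta+C\left(\frac{I_i}{\beta_i\epsilon\sqrt{N_i}}\right)^{1/2}.$$

3. **Sum.** Hence $I_i\ge c\eta^2\beta_i\epsilon\sqrt{N_i}$. The bound follows from $\sum_iI_i\le2n\epsilon^2$. □

Theorem 2 also relates the two costs of a single task. Let $\mathrm{IC}$ be the infimum of $\max_\theta I(\Pi,P_\theta)$ over the $r$-round $\epsilon$-LDP protocols, with any number of users, that solve $T$ with risk $\delta$.

**Corollary 1.** *If $\beta=\beta(T)>0$ and $\eta\in(0,1]$, then*

$$N^r_\epsilon(T,\delta)\ge\frac{\mathrm{IC}}{2\epsilon^2},\qquad N^r_{3\epsilon}(T,\delta+\eta)\le\frac{C\cdot\mathrm{IC}^2}{\beta^2\eta^4\epsilon^2}.$$

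*Proof.* The proof of Lemma 1 bounds the information cost by $2\epsilon^2$ per user, which gives the first inequality. For the second, apply Theorem 2 to a nearly optimal protocol, with $B$ equal to the integer part of the right side. □

## 4. COMPRESSING THE NUMBER OF USERS

We now prove Theorem 2. Its bound is concave in the information cost, so we may fix the public randomness of $\Pi$ and work with one tree. We call the $n$ users of $\Pi$ *roles*.

If the information cost is small, few roles reveal much. However, the server cannot tell which roles these are, because this depends on $P$. We therefore assign the roles to real users at random. A real user plays all her roles until they begin to reveal too much, and then keeps only one. The square in $I^2/\epsilon^2$ comes from a birthday bound on collisions between informative roles.

### 4.1 User-side randomization

A *blank* role is one whose value is drawn privately, once, from $P_0$. If role $j=j(v)$ is blank, its message at $v$ has the publicly known law

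$$\nu_v(z)=\frac{P_0L_j(vz,\cdot)}{P_0L_j(v,\cdot)}.$$

For every role $k$, define

$$q_k(v,x)=\frac{L_k(v,x)}{P_0L_k(v,\cdot)},\qquad\ell_k(v,x)=\ln q_k(v,x)\in[-\epsilon,\epsilon].$$

The quantity $\ell_k$ is zero at the root and changes only when role $k$ speaks. Put $\gamma=\epsilon/6$. We assume $B\ge2$ until the last step of the proof.

**Algorithm 1** Role Merging

Draw a public, uniformly random map $h:[n]\to[B]$. Real user $b$, who holds $x$, is responsible for the roles $A_b=h^{-1}(b)$. She starts *uncommitted*. At a node $v$ with $j(v)\in A_b$, she acts as follows.

1. If she is uncommitted, or committed to $j(v)$, she sends $z\sim W_v(\cdot|x)$. Otherwise she sends $z\sim\nu_v$.
2. If she is uncommitted, she then tests whether
$$\max_{k\in A_b}|\ell_k(vz,x)|\le\gamma\quad\text{and}\quad\Big|\sum_{k\in A_b}\ell_k(vz,x)\Big|\le2\gamma.\tag{1}$$
If either test fails, she commits to the role $j(v)$, silently and permanently.

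Her state is determined by $x$ and the current node, so this defines a protocol $\Pi'$ on the same tree. Within a round she uses only her own messages, so the number of rounds is unchanged.

**Lemma 2.** *Algorithm 1 satisfies $3\epsilon$-LDP.*

*Proof.* Let $Q_b(v,x)$ be the likelihood of user $b$'s messages on the path to $v$, divided by the product of their $\nu$-probabilities. This denominator does not depend on $x$.

While she is uncommitted, $\ln Q_b=\sum_{k\in A_b}\ell_k$, which has absolute value at most $2\gamma$. Suppose she commits to $j$ after speaking at node $u$. At every later node $v$,

$$\ln Q_b(v,x)=\ell_j(v,x)+\sum_{k\in A_b\setminus\{j\}}\ell_k(u,x).\tag{2}$$

Both inequalities in (1) held at $u$, so the last sum has absolute value at most $3\gamma$. Thus $|\ln Q_b|\le\epsilon+3\gamma=3\epsilon/2$ at every node and for every $x$. □

### 4.2 Fluctuations of the original protocol

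Fix $P\ge\beta P_0$. Let $\mu$ be the law of the leaf $w$ in $\Pi$, and let $\mu_v$ be the transition law at $v$. We write $v\prec w$ if $v$ is an internal node on the path to $w$, and $v\preceq w$ if $v=w$ is also allowed. Define

$$g_v(z,x)=\frac{W_v(z|x)}{\nu_v(z)}-1,\qquad\chi_v(x)=\sum_z\nu_v(z)g_v(z,x)^2.$$

For $j=j(v)$, we have

$$\sum_z\nu_v(z)g_v(z,x)=0,\qquad 1+g_v(z,x)=\frac{q_j(vz,x)}{q_j(v,x)}\in[e^{-2},e^2].$$

The posterior density of role $j$ relative to $P$ is $f_j=q_j/Pq_j\le e$. Put $\bar g_v(z)=P[f_j(v,\cdot)g_v(z,\cdot)]$. Then

$$\mu_v(z)=\nu_v(z)\big(1+\bar g_v(z)\big),\qquad\sum_z\nu_v(z)\bar g_v(z)^2\le C\,P\chi_v,\tag{3}$$

where the inequality is Cauchy–Schwarz.

For a set $A$ of roles, define its *energy*

$$\mathcal E_A=\mathbb E_\mu\sum_{v\prec w,\ j(v)\in A}P\chi_v,$$

and put $\mathcal E=\mathcal E_{[n]}$. Energy is additive over roles.

**Lemma 3.** $\mathcal E\le C\,I(\Pi,P)/\beta$.

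*Proof.* Let $\mu^j$ be the law of the leaf when role $j$ is blank and the other roles hold samples from $P$. Then $\mu(w)/\mu^j(w)=Pq_j(w,\cdot)\in[e^{-1},e]$.

Fix $x$. Under $\mu^j$, the process $q_j(\cdot,x)$ along the path is a martingale that starts at $1$. At a node of role $j$, its increment has conditional variance $q_j(v,x)^2\chi_v(x)\ge e^{-2}\chi_v(x)$. We sum these variances, average over $x\sim P$, and change measure to $\mu$. This gives

$$\mathcal E_{\{j\}}\le C\,\mathbb E_\mu P\big(q_j(w,\cdot)-1\big)^2.\tag{4}$$

At a fixed leaf we have $P_0q_j=1$, so

$$(Pq_j-1)^2\le P_0(q_j-Pq_j)^2\le\mathrm{Var}_P(q_j)/\beta.$$

Also, $t\ln t-t+1\ge(t-1)^2/(2e)$ for $t\in(0,e]$. Consequently

$$P(q_j-1)^2\le\frac2\beta\mathrm{Var}_P(q_j)\le\frac C\beta P(f_j-1)^2\le\frac C\beta P(f_j\ln f_j).$$

The posterior is a product over roles, so $I(\Pi,P)=\sum_j\mathbb E_\mu P(f_j\ln f_j)$. Summing (4) over $j$ proves the lemma. □

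Next we measure how far a set of roles moves along an entire path. Define

$$M_A(w,x)=\max_{v\preceq w}\ \max\Big\{\Big|\sum_{k\in A}\ell_k(v,x)\Big|,\ \max_{k\in A}|\ell_k(v,x)|\Big\},$$

with $M_\emptyset=0$, and

$$y_A(w)=P\min\{1,M_A(w,\cdot)^2/\gamma^2\}.$$

**Lemma 4.** *For every fixed set $A$, we have $\mathbb E_\mu\,y_A\le C\,\mathcal E_A/\epsilon^2$.*

*Proof.* Fix $x$ and let $S=\sum_{k\in A}\ell_k(\cdot,x)$. At a node $v$ with $j(v)\in A$, the increment of $S$ is $\ln(1+g_v)$. At other nodes it is zero.

On the range of $g_v$, we have $|\ln(1+g)|\le C|g|$ and $|\ln(1+g)-g|\le Cg^2$. Since $\mu_v\le e^2\nu_v$, the increment has conditional second moment at most $C\chi_v(x)$ under $\mu$. Its conditional mean is

$$\sum_z\nu_v\big(\ln(1+g_v)-g_v\big)+\sum_z\nu_v\,\bar g_v\ln(1+g_v).$$

By (3), this has absolute value at most $C(\chi_v(x)+P\chi_v)$.

Split $S$ into a martingale and the sum of these conditional means. Let $U$ be the maximum absolute value of the martingale, and let $V$ be the sum of the absolute conditional means. Then

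$$\min\Big\{1,\ \max_{v\preceq w}S(v)^2/\gamma^2\Big\}\le\frac{2U^2}{\gamma^2}+\frac{2V}\gamma.$$

Take expectations over $w\sim\mu$ and an independent $x\sim P$. Doob's inequality gives $\mathbb EU^2\le C\mathcal E_A$, and the bound on the means gives $\mathbb EV\le C\mathcal E_A$. Since $\gamma<1$, the left side has expectation at most $C\mathcal E_A/\gamma^2$.

Apply this estimate to $A$ and to each singleton in $A$, and add the results. The lemma follows because $\sum_{k\in A}\mathcal E_{\{k\}}=\mathcal E_A$. □

We also need a standard type of comparison between two processes (see [12]). We include its proof.

**Lemma 5.** *Let $\mu'$ be another law on the leaves, with positive transitions $\mu'_v$. Put $H(w)=\sum_{v\prec w}\mathrm{KL}(\mu_v\|\mu'_v)$. Then*

$$\mathrm{TV}(\mu,\mu')\le3\big(\mathbb E_\mu\sqrt H\big)^{1/2}.$$

*Proof.* Let $\kappa=\mathbb E_\mu\sqrt H$. If $\kappa=0$, the laws coincide. Otherwise, define a law $\mu''$ as follows. It uses $\mu'_v$ if the partial sum of $H$ up to and including $v$ is at most $\kappa$, and it uses $\mu_v$ elsewhere.

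The chain rule gives $\mathrm{KL}(\mu\|\mu'')\le\kappa$, so $\mathrm{TV}(\mu,\mu'')\le\sqrt{\kappa/2}$ by Pinsker's inequality. The laws $\mu''$ and $\mu'$ agree on every leaf with $H\le\kappa$. By Markov's inequality for $\sqrt H$,

$$\mathrm{TV}(\mu'',\mu')\le\mu''(H>\kappa)\le\mu(H>\kappa)+\sqrt{\kappa/2}\le\sqrt\kappa+\sqrt{\kappa/2}.$$

The triangle inequality completes the proof. □

### 4.3 Utility guarantee

*Proof of Theorem 2.* Privacy is Lemma 2. For a fixed map $h$, let $\mu'$ be the law of the leaf in $\Pi'$. We bound the error in four steps.

**1. A role is unaffected if its companions move little.** Fix a leaf $w$ and a node $v\prec w$. Put $j=j(v)$, $b=h(j)$ and $A=A_b\setminus\{j\}$. Let $\alpha(x)=1$ if user $b$, holding $x$, is uncommitted or committed to $j$ at $v$. Otherwise let $\alpha(x)=0$.

Suppose $M_A(w,x)\le\gamma$. Both tests in (1) then pass for as long as $|\ell_j|\le\gamma$. So the user can commit only when $|\ell_j|$ first exceeds $\gamma$. That happens at a message of role $j$, and she then commits to $j$.

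Hence $\alpha(x)=1$. Whether or not she has committed, the formulas for $\ln Q_b$ in Lemma 2 give

$$|\ln Q_b(v,x)-\ell_j(v,x)|\le M_A(w,x).$$

For all other $x$, we use only that $q_j$ and $Q_b$ lie in $[e^{-2},e^2]$. Thus at node $v$, for every $x$,

$$|Q_b-q_j|+|\alpha Q_b-q_j|\le C\min\{1,M_A(w,x)/\gamma\}.\tag{5}$$

**2. The error at one node is a product of two small terms.** In $\Pi'$, the posterior density of user $b$ at $v$ is $Q_b/PQ_b$. Her message has law $\nu_v(1+\alpha g_v)$. Therefore

$$\mu_v(z)-\mu'_v(z)=\nu_v(z)\,P[\Delta\,g_v(z,\cdot)],\qquad\Delta=\frac{q_j}{Pq_j}-\frac{\alpha Q_b}{PQ_b}.$$

By (5), both $P(\alpha Q_b-q_j)^2$ and $(PQ_b-Pq_j)^2$ are at most $Cy_A(w)$. The denominators are at least $e^{-2}$, so $P\Delta^2\le Cy_A(w)$.

We also have $\mu'_v\ge e^{-2}\nu_v$. Bounding KL divergence by $\chi^2$-divergence and applying Cauchy–Schwarz gives

$$\mathrm{KL}(\mu_v\|\mu'_v)\le e^2\sum_z\nu_v(z)\big(P[\Delta\,g_v(z,\cdot)]\big)^2\le C\,y_A(w)\,P\chi_v.\tag{6}$$

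**3. Average over the assignment.** Let $R$ contain each role independently with probability $1/B$. Define

$$Y(w)=\mathbb E_R\,y_R(w),\qquad\Lambda(w)=\sum_{v\prec w}P\chi_v.$$

The set $A$ in Step 1 has the law of $R$ conditioned on $j\notin R$. This event has probability at least $1/2$. Hence $\mathbb E_h\,y_A(w)\le2Y(w)$, whichever role speaks at $v$. Summing (6) along the path gives

$$\mathbb E_hH(w)\le C\,\Lambda(w)Y(w)\quad\text{for every leaf }w.$$

The law $\mu$ belongs to the original protocol and does not depend on $h$. We have $\mathbb E_\mu\Lambda=\mathcal E$. Since $\mathbb E_R\,\mathcal E_R=\mathcal E/B$, Lemma 4 gives $\mathbb E_\mu Y\le C\mathcal E/(B\epsilon^2)$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E_h\mathbb E_\mu\sqrt H\le C\,\mathbb E_\mu\sqrt{\Lambda Y}\le C\sqrt{\mathbb E_\mu\Lambda\cdot\mathbb E_\mu Y}\le\frac{C\,\mathcal E}{\epsilon\sqrt B}.$$

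**4. Conclude.** Lemma 5 and Jensen's inequality give

$$\mathbb E_h\mathrm{TV}(\mu,\mu')\le C\left(\frac{\mathcal E}{\epsilon\sqrt B}\right)^{1/2}.$$

Together with Lemma 3, this proves the theorem for $B\ge2$.

If $B\le1$, the server draws every message from $\nu_v$ and contacts nobody. By (3) and the chain rule, $\mathrm{KL}(\mu\|\mu')\le C\mathcal E$. The error is then at most $C\sqrt{I(\Pi,P)/\beta}$. This suffices because $\epsilon\sqrt{B+1}\le\sqrt2$. □

## 5. A MATCHING MECHANISM

We now show that Theorem 1 is tight. Like the wheel mechanism [17], our mechanism combines all of a user's items into one report. It uses a complex Riesz product in the style of Salem and Zygmund [15], which lets each item have its own weight.

### 5.1 User-side randomization

The server announces functions $\varphi_i$ with values in $[-1,1]$ and $\varphi_i(\bot)=0$. Each user has her own public, independent, uniform signs $\xi_1,\dots,\xi_d$, for example from an ideal hash function. Put $\tau=\tanh(\epsilon/2)\ge\epsilon/3$ and $\mathbf i=\sqrt{-1}$.

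**Algorithm 2** Weighted Set Randomization

1. Compute $G=\prod_{k:\,x_k\ne\bot}\big(1-\varphi_k(x_k)^2+\mathbf i\,\xi_k\varphi_k(x_k)\big)$.
2. Report $Z\in\{-1,1\}$ with mean $\tau\,\mathrm{Im}\,G$.

Each factor has squared modulus $1-\varphi_k^2+\varphi_k^4\le1$. The likelihood ratio of a report is therefore at most $(1+\tau)/(1-\tau)=e^\epsilon$, so the mechanism is $\epsilon$-LDP. The user sends one bit and computes one factor for each item she holds.

### 5.2 Server-side estimation

For item $i$, the server averages $\xi_iZ$ over the users.

**Lemma 6.** *Suppose the items are independent with laws $P_1,\dots,P_d$, and $\sum_kP_k\varphi_k^2\le1/2$. Then*

$$\mathbb E[\xi_iZ]=\tau K_i\,P_i\varphi_i\quad\text{for some }K_i\in[1/2,1].$$

*Proof.* Absent items contribute the factor $1$, so $G$ is a product of $d$ independent factors. Factor $i$ multiplied by $\xi_i$ has mean $\mathbf i\,P_i\varphi_i$. Every other factor $k$ has the real mean $1-P_k\varphi_k^2$. Thus $K_i=\prod_{k\ne i}(1-P_k\varphi_k^2)$, which lies in $[1/2,1]$. □

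### 5.3 Optimal utility guarantees

For $0<p\le1/2$, the *detection task* $D_p$ asks whether an item has frequency $0$ or $p$, with zero-one loss. Its overlap is $1-p\ge1/2$.

**Theorem 3.** *Fix $r$ and $p_1,\dots,p_d\in(0,1/2]$, and put $N_i=N^r_{3\epsilon}(D_{p_i},1/3)$. Then $N_i=\Theta(1/(p_i\epsilon)^2)$. A non-interactive $\epsilon$-LDP protocol with one-bit reports solves $D_{p_1},\dots,D_{p_d}$ on independent items with risk $1/4$ using*

$$O\Big(\max_iN_i+\frac1\epsilon\sum_i\sqrt{N_i}\Big)\ \text{users}.$$

*Proof.* Take

$$n=\Big\lceil\frac{576}{\epsilon^2}\Big(\max_ip_i^{-2}+2\sum_ip_i^{-1}\Big)\Big\rceil,\qquad\varphi_i(1)=\frac{24}{p_i\epsilon\sqrt n}.$$

Then $\varphi_i(1)\le1$ and $\sum_ip_i\varphi_i(1)^2\le1/2$. By Lemma 6, the average for item $i$ has mean $0$ if the frequency is $0$, and mean at least $4/\sqrt n$ otherwise. Its variance is at most $1/n$. By Chebyshev's inequality, thresholding at $2/\sqrt n$ errs with probability at most $1/4$. The case $d=1$ gives $N_i=O(1/(p_i\epsilon)^2)$.

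It remains to bound $N_i$ from below. Fix a tree of a $3\epsilon$-LDP protocol for $D_p$ with $n'$ users. Let $\mu$ and $\nu$ be the laws of the leaf at frequencies $p$ and $0$. Let $\mu^j$ be the law at frequency $p$ when user $j$ is forced to hold $\bot$. Then $\mu/\nu=\prod_j\rho_j$, where

$$\rho_j=\frac\mu{\mu^j}=1+p\Big(\frac{L_j(w,1)}{L_j(w,\bot)}-1\Big).$$

Privacy gives $|\rho_j-1|\le Cp\epsilon$. Hence

$$\mathrm{KL}(\mu\|\nu)=\sum_j\mathrm{KL}(\mu\|\mu^j)\le\sum_j\mathbb E_{\mu^j}(\rho_j-1)^2\le Cn'p^2\epsilon^2.$$

Risk $1/3$ requires $\mathrm{TV}(\mu,\nu)\ge1/3$ on average over the trees. Pinsker's inequality now gives $n'\ge c/(p\epsilon)^2$. □

Theorem 1, with $\delta=1/4$ and $\eta=1/12$, matches this upper bound. By varying the $p_i$, we realize every list of individual costs of order at least $1/\epsilon^2$, up to constant factors.

For $p_i=m/d$ with $1\le m\le d/2$, users hold at most $m$ items on average. The joint cost is then $\Theta(d^2/(m\epsilon^2))$, which is $\Theta(m)$ times the cost of one item. This is the factor $m$ of [17].

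The square in Theorem 2 and Corollary 1 is also necessary. In the above protocol for a single $D_p$, each report carries at most $p\cdot\mathrm{KL}(W(\cdot|1)\|W(\cdot|\bot))\le2p\epsilon^2$ nats. Thus $\mathrm{IC}=O(1/p)$, while $\Omega(1/(p\epsilon)^2)$ users are needed.

## 6. SEQUENTIAL PROTOCOLS

Theorem 1 with $r=\infty$ applies to sequential joint protocols, but it then measures $N_i$ under full interaction. This is because a user in Algorithm 1 speaks many times. We show that the change of model is unavoidable.

We use the *hidden layers* problem with parameter $k$ [8, 11]. It is played on a complete $2^{4k}$-ary tree of a certain depth $D=D(k)$. Alice's input is an even layer, together with a marked child for each vertex in that layer. Bob's input is the same for an odd layer. The goal is a root-to-leaf path that takes the marked child in both layers.

Joseph, Mao and Roth [11, Theorem 1.2] prove the following. Suppose each user holds Alice's or Bob's input with equal probability, and $\epsilon=O(1)$. Then every sequential $\epsilon$-LDP protocol that succeeds with constant probability needs $\Omega(2^k/\epsilon^2)$ users.

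Let $H_k$ be this task, modified so that a user holds $\bot$ with probability $1/2$ and each of the two inputs with probability $1/4$.

**Theorem 4.** *For large $k$, every sequential $3\epsilon$-LDP protocol that solves $H_k$ with risk $1/3$ needs $\Omega(2^k/\epsilon^2)$ users. For all $d\ge d_0(k)$, a sequential $\epsilon$-LDP protocol solves $d$ copies of $H_k$ on independent items with risk $1/4$ using $O(dk\log k/\epsilon^2)$ users.*

*Proof.* The first claim follows from [11], since a user can replace her own value by $\bot$ with probability $1/2$.

For the second claim, give copy $i$ an independent, uniform, public delay $s_i\in\{0,\dots,D-1\}$. At time $t\in\{0,\dots,2D-2\}$, copy $i$ chooses its edge in layer $t-s_i$, if that layer exists. Call the copy *live* at time $t$ if this is one of its two hidden layers.

For fixed parameters and a fixed time, the copies are live independently, each with probability at most $2/D$. Put $J=4d/D$ and take $d_0(k)\ge D$ large. By Hoeffding's inequality and a union bound, with probability at least $7/8$ no time has more than $J$ live copies. Condition on delays with this property.

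A child is named by $4k$ signs. At each time, and for each of the $4k$ positions, run Algorithm 2 with $\lceil CJ\log k/\epsilon^2\rceil$ fresh users. The functions are chosen as follows.

- If the hidden layer of $x$ is the current layer of copy $i$, then $\varphi_i(x)$ is $(2J)^{-1/2}$ times the relevant sign of the child that $x$ marks at the current vertex.
- Otherwise $\varphi_i(x)=0$.

Each copy moves to the child named by the signs of its $4k$ averages.

Only live copies contribute to $\sum_iP_i\varphi_i^2$, so this sum is at most $1/2$. By Lemma 6, each average of a live copy has a mean with the correct sign and magnitude at least $\tau/(8\sqrt{2J})$. For large enough $C$, Hoeffding's inequality bounds the probability of a wrong sign by $1/(64k)$.

Only $8k$ signs matter for each copy, so its risk is at most $1/8+1/8$. The number of users is at most

$$2D\cdot4k\cdot\lceil CJ\log k/\epsilon^2\rceil=O(dk\log k/\epsilon^2).\qquad\square$$

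## 7. CONCLUSION

For $\epsilon\le1$ and finite tasks on independent items that are each absent with probability at least $1/2$, joint $\epsilon$-LDP collection needs $\Omega(\max_iN_i+\epsilon^{-1}\sum_i\sqrt{N_i})$ users. Here $N_i$ is the individual cost with budget $3\epsilon$ and a fixed slack in risk. Item detection attains this bound. The bound holds under full interaction and for every fixed number of rounds, and it fails when the individual costs are measured by sequential protocols.

We do not know whether $3\epsilon$ can be replaced by $\epsilon$, or whether the overlap factor can be removed from Theorem 1. That factor cannot be removed from Theorem 2, because identifying an unknown point mass has information cost zero but still requires users.

## 8. REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

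[2] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. In *STOC*, 2010.

[3] M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

[4] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 2018.

[5] J. C. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

[6] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[7] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021. This paper and [14] are the source of the idea, used in Algorithm 1, of withdrawing data once its own privacy loss reaches a threshold.

[8] A. Ganor, G. Kol, and R. Raz. Exponential separation of communication and external information. In *STOC*, 2016.

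[9] A. Garg, T. Ma, and H. L. Nguyen. On communication cost of distributed statistical estimation and dimensionality. In *NIPS*, 2014.

[10] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

[11] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020. arXiv:1907.00813.

[12] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 1986.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[14] R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In *NIPS*, 2016.

[15] R. Salem and A. Zygmund. On a theorem of Banach. *Proceedings of the National Academy of Sciences*, 33, 1947.

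[16] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu. Collecting and analyzing multidimensional data with local differential privacy. In *ICDE*, 2019.

[17] S. Wang, Y. Qian, J. Du, W. Yang, L. Huang, and H. Xu. Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms. *PVLDB*, 13(8):1234–1247, 2020.

[18] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. In *IEEE Symposium on Security and Privacy*, 2022.
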